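\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title[Cost of certifying an expected value]{The cost of certifying an expected value for fair and for biased Bernoulli random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Suppose that $f:\{-1,1\}^n\to\mathbb R$ has nonnegative Fourier coefficients and changes by at most $1/n$ when one sign is flipped. We count the values of $f$ needed to determine its expected value within $\delta$, with certainty, when nothing else is known about $f$. For fair signs, Boedihardjo showed that $O(n/\delta^2)$ values suffice. We prove that, allowing factors polynomial in $n$, the best exponent of $1/\delta$ equals $1$ for fair signs, lies in $(1,2]$ for i.i.d.\ signs with any other nondegenerate law, and tends to $2$ as the law degenerates. For fair signs, with $f(1,\ldots,1)\le1$ in place of the condition on flips, we find the number of values up to a universal constant factor when $2^{-n}\le\delta\le1/500$.
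\end{abstract}
\maketitle

For $S\subset[n]=\{1,\ldots,n\}$ and $x\in\{-1,1\}^n$, put $\chi_S(x)=\prod_{j\in S}x_j$. Let $0<q<1$. If the signs $x_j$ are independent and equal $-1$ with probability $q$, then $f=\sum_Sa_S\chi_S$ has expected value
\[\E_qf=\sum_{S\subset[n]}a_S(1-2q)^{|S|}.\]
Let $\mathcal L_n$ be the class of $f$ with all $a_S\ge0$ that change by at most $1/n$ when one coordinate is flipped. For $f\in\mathcal L_n$ and $n\ge2\delta^{-2}$, one random value of $f$ is within $\delta$ of $\E_qf$ with probability above $95\%$, by McDiarmid's inequality. Boedihardjo \cite{B} asked what it costs to have a proof of such an estimate. For $q=1/2$ he gave a method that uses $O(n/\delta^2)$ values of $f$ and produces a proof with probability at least $90\%$.

We study how far the quadratic dependence on $1/\delta$ can be lowered. Let $\mathcal F$ be a class of functions and let $f\in\mathcal F$. Call $Q\subset\{-1,1\}^n$ a \emph{$\delta$-certificate} for $f$ if the numbers $\E_qf'$, over all $f'\in\mathcal F$ that agree with $f$ on $Q$, lie in an interval of length $2\delta$. Let $N_q(\mathcal F,\delta)$ be the least $N$ such that every $f\in\mathcal F$ has a $\delta$-certificate with at most $N$ points.

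Consider any procedure that uses only values of $f$ and the fact that $f\in\mathcal F$, and that never asserts a false estimate. Whenever it asserts an estimate with error $\delta$, the points it has examined form a $\delta$-certificate. So lower bounds on $N_q$ apply even to adaptive, randomized procedures that are allowed to give up. We count function values only, and not running time.

Let $\theta(q)$ be the infimum of the $\theta\ge0$ for which there is a $C$ with $N_q(\mathcal L_n,\delta)\le Cn^C\delta^{-\theta}$ for all $n$ and all $0<\delta<1$. The result of \cite{B} gives $\theta(1/2)\le2$. We prove that
\begin{equation}\label{summary}
\theta(\tfrac12)=1,\qquad 1<\theta(q)\le2\ \text{ for }q\ne\tfrac12,\qquad\lim_{q\to0}\theta(q)=\lim_{q\to1}\theta(q)=2.
\end{equation}
Thus $2$ is the best exponent valid for all Bernoulli laws, and the fair law is the only one for which the exponent can be lowered to $1$. We do not determine $\theta(q)$ for any single $q\ne1/2$.

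For fair signs we also determine the joint dependence on $n$ and $\delta$ in the class $\mathcal P_n$ of functions with all $a_S\ge0$ and $\sum_Sa_S\le1$. For instance, $N_{1/2}(\mathcal P_n,\delta)$ has order $n/\delta$ when $2^{-n/2}\le\delta\le1/500$. (See Theorem \ref{fair}.)

The closest lower bounds that we know are those of Indyk, Narayanan and Woodruff \cite{INW}. They use linear programming duality and a rank inequality to show that a linear sketch needs $\Omega(1/\delta)$ rows to estimate the entries of a long probability vector with one-sided error $\delta$. Our lower bounds also begin with duality. Integration of absolutely convergent Fourier series against the uniform measure, without a sign condition, is studied in \cite{DGS}. Our use of hypercontractivity follows a pattern familiar from \cite{KKL}.

In what follows, logarithms are natural, $\one=(1,\ldots,1)$, and points of the cube are multiplied coordinatewise. If all $a_S\ge0$, the largest change of $f$ under a flip of coordinate $j$ is $2\sum_{S\ni j}a_S$, attained at $\one$. In particular,
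\begin{equation}\label{infl}
\sum_S|S|a_S\le\tfrac12\qquad\text{for }f\in\mathcal L_n.
\end{equation}
Put $\bar q=\min(q,1-q)$ and
\begin{gather*}
H=-q\log q-(1-q)\log(1-q),\qquad
\kappa=q^3+6\big(q(1-q)\big)^{3/2}+(1-q)^3,\\
\alpha=\min\Big\{H+\frac14\log\kappa,\ \inf_{r\ge2}\Big[\Big(\frac12+\frac1r\Big)H+\frac{\bar q}2\log(r-1)\Big]\Big\}.
\end{gather*}
Jensen's inequality gives $\kappa\ge q^3+(1-q)^3\ge e^{-2H}$, so $\alpha\ge H/2>0$. Our main theorem is stated in terms of the ratio $H/\alpha$.

\begin{theorem}\label{main}
Let $0<q<1$ with $q\neq1/2$, and let $0<\theta<H/\alpha$. There are $C,\delta_0>0$, depending only on $q$ and $\theta$, such that
\[N_q(\mathcal L_n,\delta)>\delta^{-\theta}\qquad\text{whenever }0<\delta<\delta_0\text{ and }n\ge C\log(1/\delta).\]
On the other hand, for all $0<q<1$, $n\ge1$ and $\delta>0$,
\[N_q(\mathcal L_n,\delta)\le\Big\lceil\frac{\log(4n)}{2\delta^2}\Big\rceil.\]
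\end{theorem}

\begin{remark}\label{rem}
With $v=q(1-q)$ we have $\kappa=1-3v(1-2\sqrt v)$, which is less than $1$ when $q\ne1/2$. Hence $\alpha<H$ for every $q\ne1/2$. If $L=\log(1/\bar q)\ge2$, then taking $r=L$ and using $H\ge\bar qL$ gives
\[\frac H\alpha\ge\Big(\frac12+\frac1L+\frac{\log L}{2L}\Big)^{-1}\ge2-\frac{4+2\log L}{L}.\]
The lower bound in Theorem \ref{main} already holds for $n$ of order $\log(1/\delta)$, so $H/\alpha\le\theta(q)\le2$. This proves the parts of (\ref{summary}) that concern $q\ne1/2$.
\end{remark}

The lower bound rests on the following construction. It gives a function with uniformly small Fourier coefficients that vanishes at prescribed points and still has a large biased mean.

\begin{lemma}\label{fool}
Let $q\ne1/2$, $\alpha<a<H$ and $0<b<H$. For all sufficiently large $t$ and every $Q\subset\{-1,1\}^t$ with $|Q|\le e^{bt}$, there is $h:\{-1,1\}^t\to\mathbb R$ such that $h=0$ on $Q$, every Fourier coefficient of $h$ has absolute value at most $2^{-t}$, and $\E_qh\ge e^{-at}$.
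\end{lemma}

\begin{proof}
We work with functions of a uniformly random set $S\subset[t]$, and write $\E_S$ and $\|\cdot\|_r$ for the corresponding expectation and norms. The functions $e_x(S)=\chi_S(x)$, for $x\in\{-1,1\}^t$, form an orthonormal basis and satisfy $e_xe_y=e_{xy}$. Let $\mu$ be the law of $t$ independent signs, each equal to $-1$ with probability $q$. Put
\[\varphi=\sum_x\mu(x)e_x,\qquad\text{so that}\quad\varphi(S)=\E_q\chi_S.\]

Let $\eta$ be the $L^1$ distance from $\varphi$ to the span of $\{e_x:x\in Q\}$. By the Hahn--Banach theorem there is a function $s$ orthogonal to this span with $\|s\|_\infty\le1$ and $\E_S[s\varphi]=\eta$. The function
\[h=2^{-t}\sum_Ss(S)\chi_S\]
vanishes on $Q$, has coefficients of the required size, and has $\E_qh=\eta$. It remains to show that $\eta\ge e^{-at}$. Suppose that $\eta<e^{-at}$.

Choose $F$ in the span with $\|\varphi-F\|_1=\eta$, and write $W=\varphi-F=\sum_xw_xe_x$. Then $|w_x|\le\eta$ for all $x$, and $w_x=\mu(x)$ for $x\notin Q$. Therefore
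\[\|W\|_\infty\le1+\eta|Q|\le2e^{(H-a)t}.\]

Let $d=\lfloor(t+1)q\rfloor$, a mode of the binomial distribution, and let $\Sigma$ be the set of points with exactly $d$ coordinates equal to $-1$. On $\Sigma$ the measure $\mu$ takes a constant value $\mu_0=e^{-Ht+O(1)}$, and $1/(t+1)\le\mu_0|\Sigma|\le1$. Here and below, implied constants do not depend on $t$ or $Q$. Since $b<H$, we have $|Q|\le|\Sigma|/2$ for large $t$. Put $Y=\Sigma\setminus Q$ and $G=\sum_{y\in Y}e_y$. For every $r\ge2$, H\"older's inequality gives
\begin{equation}\label{holder}
\begin{split}
\frac1{2(t+1)}\le\mu(Y)=\E_S[WG]&\le\|W\|_1^{1-1/r}\,\|W\|_\infty^{1/r}\,\|G\|_r\\
&\le2e^{(H/r-a)t}\|G\|_r.
\end{split}
\end{equation}
We estimate $\|G\|_r$ in two ways.

First, $\|G\|_4^4$ is the number of $(y_1,\ldots,y_4)\in Y^4$ with $y_1y_2y_3y_4=\one$. Each such quadruple satisfies $\prod_i\mu(y_i)^{3/4}=\mu_0^3$. Summing over all quadruples in the cube with product $\one$, we get
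\begin{equation}\label{four}
\|G\|_4^4\le\mu_0^{-3}\sum_{y_1y_2y_3y_4=\one}\ \prod_{i=1}^4\mu(y_i)^{3/4}=\mu_0^{-3}\kappa^t.
\end{equation}
Indeed, the sum factors over the coordinates, and in each coordinate the number of entries equal to $-1$ is $0$, $2$ or $4$.

Second, the signs $\sigma_j=(-1)^{|S\cap\{j\}|}$ are independent and fair, and $e_y=\prod_{j:\,y_j=-1}\sigma_j$. So $G$ is a multilinear polynomial in these signs that is homogeneous of degree $d$, and $\sigma_1\cdots\sigma_tG$ has degree $t-d$. Bonami's inequality states that a polynomial $P$ of degree at most $k$ in independent fair signs satisfies $\|P\|_r\le(r-1)^{k/2}\|P\|_2$ for $r\ge2$; see \cite{Bo} or \cite[Theorem 9.21]{O}. Since $\|G\|_2^2=|Y|\le\mu_0^{-1}$,
\begin{equation}\label{hyper}
\|G\|_r\le(r-1)^{\min(d,t-d)/2}\mu_0^{-1/2}.
\end{equation}

By (\ref{four}), the right side of (\ref{holder}) with $r=4$ is $O(e^{(\alpha'-a)t})$, where $\alpha'=H+\frac14\log\kappa$. By (\ref{hyper}), for each fixed $r\ge2$ it is $O(e^{(\alpha'-a)t})$, where $\alpha'=(\frac12+\frac1r)H+\frac{\bar q}2\log(r-1)$. As $a>\alpha$, one of these choices has $\alpha'<a$. This contradicts (\ref{holder}) for large $t$.
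\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Remark \ref{rem}, $\alpha<H$. Choose $\alpha<a<a'<H$ with $b=\theta a'<H$. Let $t=\lceil\log(1/\delta)/a'\rceil$, so that
\[\delta^{-\theta}\le e^{bt}\qquad\text{and}\qquad\delta\le e^{-a'(t-1)}.\]
Take $C=2/a'$, so that $n\ge t$ when $\delta$ is small. Fix $k=\lfloor n/t\rfloor\ge n/(2t)$ disjoint blocks of $t$ coordinates, and let $x^{(i)}$ be the restriction of $x$ to the $i$th block. Let $u=2^{-t}\sum_{S\subset[t]}\chi_S$, which is the indicator of $\one$ in $\{-1,1\}^t$. Define
\[f(x)=\frac1{2n}\sum_{i=1}^ku(x^{(i)}).\]

Let $Q\subset\{-1,1\}^n$ with $|Q|\le\delta^{-\theta}$. Apply Lemma \ref{fool} to the projection of $Q$ on the $i$th block to obtain $h_i$, and put
\[f'(x)=\frac1{2n}\sum_{i=1}^k(u+h_i)(x^{(i)}).\]
The Fourier coefficients of $u$ and of $u+h_i$ lie in $[0,2^{1-t}]$, so a flip changes each of these functions by at most $2$. Hence $f,f'\in\mathcal L_n$. They agree on $Q$, and for small $\delta$,
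\[\E_qf'-\E_qf\ge\frac k{2n}e^{-at}\ge\frac{e^{-at}}{4t}>2\delta.\]
So $Q$ is not a $\delta$-certificate for $f$.

The upper bound is the usual probabilistic construction of a small-bias sample space (compare \cite{NN}). Draw $N=\lceil\log(4n)/(2\delta^2)\rceil$ independent points $X_1,\ldots,X_N$ from the product law with parameter $q$. By Hoeffding's inequality, for $S\ne\emptyset$,
\[\mathbb P\Big(\Big|\frac1N\sum_{i=1}^N\chi_S(X_i)-\E_q\chi_S\Big|>2\delta|S|\Big)\le2e^{-2N\delta^2|S|^2}\le2(4n)^{-|S|}.\]
These probabilities sum to at most $2\sum_{m\ge1}4^{-m}<1$. Fix points for which none of the events occurs. By (\ref{infl}), the average of every $f\in\mathcal L_n$ over these points is within $\delta$ of $\E_qf$.
\end{proof}

\begin{example}
The obstruction also occurs for the resolvent traces considered in \cite{B}. Let $\Delta=J-nI$ be the Laplacian of the complete graph on $n$ vertices, where $J$ is the all-ones matrix. Let $D_x$ be the diagonal matrix with diagonal $x$. For $\lambda,\gamma>0$ put
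\[f(x)=\frac1n\operatorname{Tr}\big[((\lambda+\gamma)I-\lambda D_x-\Delta)^{-1}\big].\]
By \cite[Example 1]{B}, the coefficients $a_S$ of $f$ are nonnegative, and a flip changes $f$ by at most $2\lambda/(n\gamma^2)$.

The inverse above equals $\sum_{m\ge0}R(\lambda D_xR)^m$, where
\[R=((\lambda+\gamma)I-\Delta)^{-1}=\frac{I}{\lambda+\gamma+n}+\rho\,\frac Jn,\qquad\rho=\frac n{(\lambda+\gamma)(\lambda+\gamma+n)}.\]
Dropping the multiple of $I$ from $R$ can only decrease the Fourier coefficients. So those of $f$ are at least those of
\[\frac\rho n\sum_{m\ge0}(\lambda\rho)^m\Big(\frac{x_1+\cdots+x_n}n\Big)^m.\]
For $K>0$ we have $(\lambda\rho)^m\ge e^{-Kn/(\lambda\rho)}(Kn)^m/m!$. Also, every Fourier coefficient of $e^{K(x_1+\cdots+x_n)}$ is at least $(\sinh K)^n$. Therefore, for fixed $K,\lambda,\gamma$ and all $S$,
\[a_S\ge\frac\rho ne^{-Kn/(\lambda\rho)}(\sinh K)^n=2^{-n}\big((1-e^{-2K})e^{-K\gamma/\lambda}\big)^ne^{o(n)}.\]

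Now let $q\ne1/2$ and $0<\theta<H/\alpha$. Choose $\alpha<a<H$ and $\tau>0$ with $b=\theta(a+2\tau)<H$. If first $K$ and then $\lambda/\gamma$ are fixed large enough, then $a_S\ge2^{-n}e^{-\tau n}$ for all $S$ and all large $n$. Given $Q$ with $|Q|\le e^{bn}$, take $h$ from Lemma \ref{fool} with $t=n$. The function $f'=f+e^{-\tau n}h$ agrees with $f$ on $Q$ and has coefficients in $[0,2a_S]$. Thus $\gamma^2f/(4\lambda)$ and $\gamma^2f'/(4\lambda)$ both lie in $\mathcal L_n$, while $\E_qf'-\E_qf\ge e^{-(a+\tau)n}$.

Consequently, for large $n$ and $\delta=e^{-(a+2\tau)n}$, every $\delta$-certificate for $\gamma^2f/(4\lambda)$ in $\mathcal L_n$ has more than $\delta^{-\theta}$ points. This limits methods that use only function values, positivity and the bound on flips. It says nothing about methods that use the structure of the graph.
\end{example}

We turn to fair signs and write $\E=\E_{1/2}$. Theorem 1 of \cite{B} uses $(n+1)p^2$ values to give a random error bound with mean $p^{-1}\sum_S|S|a_S$. Since $f(\one)-\E f\le\sum_S|S|a_S$, the next theorem attains this error, up to a factor of $2$, with $O(np)$ values and no chance of failure.

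\begin{theorem}\label{fair}
There are universal constants $c,C>0$ with the following properties. For $0\le k\le n$, there is a deterministic adaptive procedure that, given $f:\{-1,1\}^n\to\mathbb R$ with nonnegative Fourier coefficients, examines at most $C2^k(n-k+1)$ values and returns a number $U$ with
\begin{equation}\label{alg}
0\le U-\E f\le2^{1-k}(f(\one)-\E f).
\end{equation}
This number of values is optimal in the sense that, for $2^{-n}\le\delta\le1/500$,
\[\frac c\delta\log(2^{n+1}\delta)\le N_{1/2}(\mathcal P_n,\delta)\le\frac C\delta\log(2^{n+1}\delta).\]
\end{theorem}

\begin{remark}
By (\ref{infl}) and (\ref{alg}), $N_{1/2}(\mathcal L_n,\delta)=O(n/\delta)$ for $0<\delta<1$. (If $\delta<2^{-n}$, examine the whole cube.) Conversely, $f\in\mathcal P_n$ implies $f/(2n)\in\mathcal L_n$, so
\[N_{1/2}(\mathcal L_n,\delta/(2n))\ge N_{1/2}(\mathcal P_n,\delta).\]
Taking $\delta=2^{-n}$, we obtain $\theta(1/2)=1$. This completes (\ref{summary}).
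\end{remark}

For the lower bound we need a rank inequality. Alon's theorem on perturbed identity matrices \cite{A} assumes that the off-diagonal entries are small in absolute value, whereas here they are only bounded above. The following lemma is closely related, by duality, to results on approximating a centered convex body by a polytope \cite{BCH,N}. We give a direct proof.

\begin{lemma}\label{rank}
Let $1/M\le\varepsilon\le1/100$. Suppose that a real $M\times M$ matrix $A$ has diagonal entries $1$, off-diagonal entries at most $\varepsilon$, and row sums $0$. Then
\[\operatorname{rank}A\ge\frac{\log(25\varepsilon M)}{700\,\varepsilon}.\]
\end{lemma}

\begin{proof}
Let $E$ be the row space, let $m=\dim E$, and let $P=\{z\in E:z_j\le1\text{ for all }j\}$. Vectors in $E$ have coordinate sum $0$. So $P$ is a compact convex neighborhood of $0$ in $E$, and every $z\in P$ satisfies $\frac1M\sum_jz_j^-\le1$, where $z_j^-=\max(-z_j,0)$. For the same reason,
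\[\frac1{M-1}\sum_{j\ne i}A_{ij}^-\le\frac1{M-1}+\varepsilon\le3\varepsilon\qquad\text{for every }i.\]

Put $\ell=\lfloor1/(100\varepsilon)\rfloor\ge1/(200\varepsilon)$. For $T\subset[M]$ with $|T|=2\ell$, let $v_T$ be the sum of the rows indexed by $T$. Let $z\in\frac1{20}P$ and $y=v_T+z$. Then $y\in\frac{11}{10}P$. Moreover, $y_j\le\frac1{50}+\frac1{20}$ for $j\notin T$, so the set $D(y)=\{j:y_j>1/2\}$ is contained in $T$. For $j\in T$,
\[y_j\ge1-\Big(z_j^-+\sum_{i\in T\setminus\{j\}}A_{ij}^-\Big).\]
Fix $z$, and choose $T$ and then $j\in T$ uniformly at random. The expression in parentheses has mean at most $\frac1{20}+6\ell\varepsilon\le\frac18$. By Markov's inequality, $j\notin D(y)$ with probability at most $1/4$. By Markov's inequality again, $|D(y)|\ge\ell$ for at least half of the sets $T$.

Let $Z_T=\{y\in v_T+\frac1{20}P:|D(y)|\ge\ell\}$. Integrating over $z$, with volumes taken in $E$, gives
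\[\sum_T\operatorname{vol}(Z_T)\ge\frac12\binom M{2\ell}20^{-m}\operatorname{vol}(P).\]
Each $Z_T$ lies in $\frac{11}{10}P$. A point $y$ lies in at most $\binom{M-\ell}{\ell}$ of the sets $Z_T$, because $T$ must contain $D(y)$. Hence
\[22^m\ge\frac12\cdot\frac{\binom M{2\ell}}{\binom{M-\ell}\ell}=\frac12\prod_{i=0}^{\ell-1}\frac{M-i}{2\ell-i}\ge\frac12\Big(\frac M{2\ell}\Big)^\ell\ge(25\varepsilon M)^\ell.\]
The lemma follows since $200\log22<700$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fair}]
We begin with the lower bound. Let $u=2^{-n}\sum_S\chi_S$ be the indicator of $\one$, and let $f=(1+u)/2\in\mathcal P_n$. Let $Q$ be a $\delta$-certificate for $f$. Put $Q'=Q\setminus\{\one\}$ and $\varepsilon=5\delta$.

No convex combination $g$ of the functions $\chi_S$, $S\ne\emptyset$, is identically $\varepsilon$ on $Q'$. Otherwise $f'=(1-\varepsilon+g+\varepsilon u)/2$ would lie in $\mathcal P_n$, agree with $f$ on $Q$, and satisfy $\E f-\E f'\ge\varepsilon/2>2\delta$. By separation in $\mathbb R^{Q'}$, there are real $w_x$ such that $F(S)=\sum_{x\in Q'}w_x\chi_S(x)$ satisfies
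\[F(S)<\varepsilon F(\emptyset)\qquad\text{for all }S\ne\emptyset.\]
Since $\one\notin Q'$, we have $\sum_SF(S)=0$, and this forces $F(\emptyset)>0$. The $2^n\times2^n$ matrix
\[A_{S,T}=\frac{F(S\mathbin\triangle T)}{F(\emptyset)}=\frac1{F(\emptyset)}\sum_{x\in Q'}w_x\chi_S(x)\chi_T(x)\]
has rank at most $|Q|$ and satisfies the hypotheses of Lemma \ref{rank}. Thus $|Q|\ge\log(125\cdot2^n\delta)/(3500\,\delta)$.

For the procedure, we build a subgroup of the cube one generator at a time, as in the method of conditional expectations. For a subgroup $V$, let $V^\perp$ be the family of sets $S$ with $\chi_S=1$ on $V$. It has $2^n/|V|$ members, and
\[e(V):=\frac1{|V|}\sum_{x\in V}f(x)-\E f=\sum_{S\in V^\perp\setminus\{\emptyset\}}a_S\ge0.\]
Start with $V_0=\{\one\}$. Suppose that $i<k$ and that $V_i$, of order $2^i$, has been chosen. Put $\beta_i=(k-i+1)^{-2}$. There is a list $B_i$ of $2(n-i)\beta_i^{-2}$ points on which every $\chi_S$ with $S\in V_i^\perp\setminus\{\emptyset\}$ has average at most $\beta_i$. Indeed, by Hoeffding's inequality a random list fails with probability at most $2^{n-i}e^{-(n-i)}<1$. Take the first such list in a fixed ordering, which requires no values of $f$.

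For every point $y$, the set $V_i\cup yV_i$ is a subgroup, and
\[e(V_i\cup yV_i)=\sum_{S\in V_i^\perp\setminus\{\emptyset\}}a_S\,\frac{1+\chi_S(y)}2\le e(V_i).\]
The average of the left side over $y\in B_i$ is at most $\frac12(1+\beta_i)e(V_i)$. Since $i<n$ and $\beta_i<1$, the list $B_i$ contains a point outside $V_i$, and so the minimum over $B_i$ is attained at such a point. Evaluate $f$ on $yV_i$ for all $y\in B_i$. Let $V_{i+1}=V_i\cup yV_i$, where $y$ is the first point of $B_i\setminus V_i$ minimizing the average of $f$ on this subgroup. Then $|V_{i+1}|=2^{i+1}$ and $e(V_{i+1})\le\frac12(1+\beta_i)e(V_i)$.

Let $U$ be the average of $f$ on $V_k$. Since $\prod_i(1+\beta_i)\le e^{\pi^2/6-1}<2$, we obtain (\ref{alg}). The number of values examined is at most
\[1+\sum_{j=1}^k2^{k-j}\cdot2(n-k+j)(j+1)^4\le C2^k(n-k+1).\]

Finally, let $f\in\mathcal P_n$ and $k=\lceil\log_2(1/\delta)\rceil\le n$. Every $f'\in\mathcal P_n$ that agrees with $f$ at the examined points leads to the same run, so $\E f'\in[U-2\delta,U]$. These points therefore form a $\delta$-certificate, and there are $O(\delta^{-1}\log(2^{n+1}\delta))$ of them.
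\end{proof}

\end{document}
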